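\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\top}}
\newcommand{\stack}{\operatorname{Stk}}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Sharp convergence rates for positive semidefinite approximations to the cone of copositive kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuryatnikova and Vera approximated the cone of copositive kernels on a compact set by a linear and a semidefinite hierarchy. Their convergence proof gives an error $O(1/r)$ at level $r$ for both. We determine the rate of the semidefinite hierarchy. Its error is at most an absolute constant times $(\omega_1+\dots+\omega_r)/r^2$, where $\omega_m$ is the oscillation of the kernel on a partition into $m$ cells. Apart from the first four terms, this bound is optimal for every sequence of oscillations. Consequently, the error is $o(1/r)$ for every copositive kernel, and its worst-case order for matrices of size $p\ge6$ is $\min\{1/r,\,p/r^2\}$. For kernels of smoothness $s$ on a sphere or cube of dimension $d$, the optimal exponent is $1+\min\{1,s/d\}$.
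\end{abstract}

\section{Introduction}

Copositivity of a symmetric matrix means that its quadratic form takes no negative value on vectors with non-negative entries. Linear optimization over such matrices encodes many hard problems, including the stability number of a graph~\cite{KP}. Dobre, D\"ur, Frerick and Vallentin~\cite{DDFV} extended this model to continuous kernels on a compact space, and so obtained an exact formulation of the kissing number.

Since the copositive cone is intractable, one replaces it by simpler cones. Kuryatnikova and Vera~\cite{KV} introduced two such families for kernels on a compact set $V$. The cones $\cC_r^V$ extend the linear hierarchy of de Klerk and Pasechnik~\cite{KP}. The larger cones $Q_r^V$ extend the semidefinite hierarchy of Pe\~na, Vera and Zuluaga~\cite{PVZ}. The main theorem of~\cite{KV} says that both families exhaust the interior of the copositive cone. Its proof shows that a copositive kernel enters $\cC_r^V$ after a constant of order $1/r$ is added to it. This argument makes no use of the semidefinite constraints.

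Later work applied the hierarchies to packing graphs and distance-avoiding sets~\cite{Bekker,BKOV,BO}. Baek and Vargas~\cite{BaekVargas} proved that the semidefinite hierarchy is exact for the matrices arising from the stability number of a finite graph. For general kernels, we know of no earlier estimate for $Q_r^V$ better than the one inherited from $\cC_r^V$.

Our main contribution, Theorem~\ref{thm:main}, is an error bound for $Q_r^V$ which holds for every compact $V$ and every copositive kernel. It is always $o(1/r)$, whereas the error of $\cC_r^V$ can have order $1/r$ even for a $2\times2$ matrix. For matrices of size $p$ the bound is $O(p/r^2)$, with an absolute constant. Theorem~\ref{thm:lower} provides a matching lower bound. On spheres and cubes these results give the optimal exponent for kernels of smoothness at most two. Theorem~\ref{thm:smooth} covers all higher smoothness, at the price of a logarithmic factor.

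Section~\ref{sec:prelim} fixes the notation and describes the dual of $Q_r^V$ in probabilistic terms. Section~\ref{sec:main} contains the main bound, Section~\ref{sec:smooth} treats smoother kernels, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:connections} relates the results to known rates. Two technical proofs are postponed to Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

We write $e$ for the all-ones vector, $J$ for the constant kernel $1$, and $\delta_x$ for the unit mass at $x$. The letters $C,c$ denote positive constants which may change from line to line. They are absolute unless we say otherwise.

\subsection{Kernels, tensors and the two hierarchies}

Let $V\subset\R^n$ be compact. A \emph{kernel} is a continuous symmetric function $M:V^2\to\R$; for finite $V$ it is a matrix. For finitely supported signed measures put $M(\mu,\nu)=\sum_{x,y}M(x,y)\mu(x)\nu(y)$. The kernel is \emph{PSD} if $M(\mu,\mu)\ge0$ for all such $\mu$, and \emph{copositive} if this holds whenever $\mu\ge0$. Its restriction to $U\times U$ is denoted by $M^U$.

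Let $\stack^r(M)(x_1,\dots,x_{r+2})=M(x_1,x_2)$, and let $\sigma$ average a function over all permutations of its arguments. A continuous $S:V^{r+2}\to\R$ is \emph{2-PSD} if $S(\cdot,\cdot,z)$ is a PSD kernel for each $z\in V^r$. The cones of~\cite{KV} are
\begin{align*}
\cC_r^V&=\{M:\ \sigma(\stack^r(M))\ge0\},\\
Q_r^V&=\{M:\ \sigma(\stack^r(M))\ge\sigma(S)\text{ for some 2-PSD }S\},
\end{align*}
with pointwise inequalities. Both are convex and contain all non-negative kernels. We study the error
\[
\eps_r(M)=\inf\{\eps\ge0:\ M+\eps J\in Q_r^V\}.
\]

\begin{lemma}\label{lem:finite}
$\eps_r(M)$ is the supremum of $\eps_r(M^U)$ over the finite sets $U\subseteq V$.
\end{lemma}
\begin{proof}
Restricting $S$ gives $\eps_r(M^U)\le\eps_r(M)$. Conversely, let $\eta>0$. Choose a finite $U$ and a continuous partition of unity $(\chi_u)_{u\in U}$ such that $|M(x,y)-M(u,v)|\le\eta$ whenever $\chi_u(x)\chi_v(y)>0$. Send a function $T$ on $U^j$ to the function $\sum_{u\in U^j}T(u)\prod_i\chi_{u_i}(x_i)$ on $V^j$. This map commutes with $\sigma$ and $\stack^r$, and preserves constants, non-negativity and the 2-PSD property. The image of $M^U$ is at most $M+\eta J$. Hence $\eps_r(M)\le\eps_r(M^U)+\eta$.
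\end{proof}

\subsection{Oscillation and smoothness}

\begin{definition}
A \emph{chain} is a sequence $\cP_1,\cP_2,\dots$ of partitions of $V$ in which $\cP_m$ has at most $m$ cells and $\cP_{m+1}$ refines or equals $\cP_m$. The \emph{oscillations} of $M$ along the chain are
\[
\omega_m=\sup|M(\delta_x-\delta_{x'},\delta_y-\delta_{y'})|,
\]
where $x,x'$ share a cell of $\cP_m$ and $y,y'$ share a cell of $\cP_m$.
\end{definition}

The sequence $\omega_m$ is non-increasing, is bounded by $4\max|M|$, and does not change when a constant is added to $M$. Enclose $V$ in a cube and let $\cP_m$ be induced by the finest dyadic subdivision in which at most $m$ subcubes meet $V$. Along this \emph{dyadic chain}, $\omega_m\to0$ by uniform continuity.

We say that $V$ has \emph{dimension at most} $d>0$ if it is covered by $O(\delta^{-d})$ sets of diameter $\delta$ as $\delta\to0$. The cells of $\cP_m$ in the dyadic chain then have diameter $O(m^{-1/d})$. Let $s>0$ and $j=\lceil s\rceil-1$. A kernel is \emph{$s$-smooth with constant $L$} if it extends to a function on $\R^{2n}$ whose derivatives up to order $j$ are bounded by $L$, and whose derivatives of order $j$ are $(s-j)$-H\"older with constant $L$.

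\subsection{Exchangeable samples and their properties}\label{subsec:samples}

\begin{definition}
An \emph{admissible sample} is an exchangeable random sequence $X_1,\dots,X_{r+2}$ such that, for every bounded measurable $h$,
\[
\E\big[h(X_1,X_3,\dots,X_{r+2})\,h(X_2,X_3,\dots,X_{r+2})\big]\ge0 .
\]
\end{definition}

\begin{lemma}\label{lem:dual}
Let $V$ be finite and $\eps\ge0$. If $\E M(X_1,X_2)\ge-\eps$ for all admissible samples in $V$, then $\eps_r(M)\le\eps$.
\end{lemma}
\begin{proof}
Suppose that $\eps'>\eps$ and $M+\eps'J\notin Q_r^V$. The functions $\sigma(\stack^r(M+\eps'J)-S)$, with $S$ 2-PSD, form a convex set which misses the open positive orthant. By separation, they all have non-positive mean under some probability distribution on $V^{r+2}$, which we may symmetrize. As the functions $S$ form a cone, each of them has non-negative mean. Taking $S(x,y,z)=h(x,z)h(y,z)$ shows that the distribution is admissible. Taking $S=0$ gives $\E M(X_1,X_2)\le-\eps'$, a contradiction.
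\end{proof}

It is convenient to place the sample on a circle. Given a finite $V$ and a chain, represent the points of $V$ by half-open arcs which partition the circle, ordered so that every cell of $\cP_1,\dots,\cP_r$ is an arc. Regard $M$ as a step function on the circle. Replace each $X_t$ by a uniform point of its arc, using independent randomness. The new points are exchangeable and almost surely distinct, and $\E M(X_1,X_2)$ is unchanged. The sample stays admissible, as one sees by averaging $h$ over the arc in its first argument.

Put $\Omega=\omega_1+\dots+\omega_r$. Let $\lambda(x,x')=\omega_m$, where $m\le r$ is the largest index for which $x,x'$ share a cell of $\cP_m$.

\begin{lemma}\label{lem:circle}
We have $|M(\delta_x-\delta_{x'},\delta_y-\delta_{y'})|\le\lambda(x,x')+\lambda(y,y')$. If $q\le r$ and $y_1,\dots,y_q,y_{q+1}=y_1$ are in cyclic order, then $\sum_{i=1}^q\lambda(y_i,y_{i+1})\le2\Omega$.
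\end{lemma}
\begin{proof}
For the first claim, use the coarser of the two partitions involved. For the second, note that $\cP_m$ separates at most $m$ consecutive pairs. So the $j$-th largest term of the sum is at most $\omega_{\max\{1,j-1\}}$.
\end{proof}

The next lemma is Chatterjee's covariance identity~\cite{Chatterjee}, with the resulting Efron--Stein inequality. We include the proof to show that exchangeability suffices. Let $W,W'$ be disjoint lists of equally many sample points. Form $W^{(t)}$ from $W$ by replacing $W_t$ with $W'_t$, and form $W^{[t]}$ by replacing the first $t$ entries in this way.

\begin{lemma}\label{lem:swap}
Let $F_1,F_2$ be bounded functions with values in a space with a bounded bilinear form, and let $F$ be bounded and real-valued. Conditionally on the sample points outside $W,W'$,
\begin{align}
\E\langle F_1(W),F_2(W)-F_2(W')\rangle
&=\tfrac12\sum_t\E\langle F_1(W)-F_1(W^{(t)}),F_2(W^{[t-1]})-F_2(W^{[t]})\rangle,\label{eq:swap}\\
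\E(F(W)-F(W'))^2&\le\sum_t\E(F(W)-F(W^{(t)}))^2.\label{eq:ES}
\end{align}
\end{lemma}
\begin{proof}
Expand $F_2(W)-F_2(W')$ as a telescoping sum. Exchanging $W_t$ and $W'_t$ negates its $t$-th term and turns $F_1(W)$ into $F_1(W^{(t)})$. This gives~\eqref{eq:swap}. For~\eqref{eq:ES}, take $F_1=F_2=F$ and use the Cauchy--Schwarz inequality.
\end{proof}

\section{The rate of the semidefinite hierarchy}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $V\subset\R^n$ be compact, and let $M$ be a copositive kernel with oscillations $\omega_m$ along some chain. Then, for all $r\ge1$,
\[
\eps_r(M)\le\frac{C}{r^2}\sum_{m=1}^r\omega_m .
\]
In particular, $M\in Q_r^V$ if $M-\eps J$ is copositive for some $\eps$ exceeding the right-hand side.
\end{theorem}

\begin{corollary}\label{cor:upper}
Let $M$ be a copositive kernel on $V$.
\begin{enumerate}[label=\alph*.]
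\item $\eps_r(M)=o(1/r)$.
\item If $|V|=p$, then $\eps_r(M)\le C\max|M|\cdot\min\{1/r,\,p/r^2\}$.
\item If $V$ has dimension at most $d$ and $M$ is $s$-smooth with $s\le2$, then $\eps_r(M)$ is $O(r^{-1-s/d})$ for $s<d$, $O(r^{-2}\log r)$ for $s=d$, and $O(r^{-2})$ for $s>d$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $a$ and $c$ use the dyadic chain. In case $c$, mixed differences on cells of diameter $\delta$ are $O(\delta^s)$, so $\omega_m=O(m^{-s/d})$. For $b$, take $\cP_m=\{V\}$ for $m<p$ and the partition into singletons for $m\ge p$.
\end{proof}

To prove Theorem~\ref{thm:main}, we turn an admissible sample into a non-negative random measure $\mu$ with $\E M(\mu,\mu)$ close to $\E M(X_1,X_2)$. The empirical measure does this with error $O(1/r)$, as in the finite de Finetti theorem~\cite{DF}. We start instead from a Riemann sum with random nodes, a variance reduction device from~\cite{YKS}. We expand its weights in a translation-invariant Haar system~\cite{CD} and damp the large coefficients. Admissibility then lets us replace the coefficients by truncated Gaussians, which are small enough to keep all weights non-negative. Conditioning and Gaussian truncation are familiar rounding tools; see~\cite{BRS,CW}.

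Fix a finite $V$, a level $r\ge12$ and an admissible sample on the circle. Let $k$ be the power of two with $6k\le r<12k$. From the sample take six disjoint lists $Z,H,B,Z',H',B'$ of length $k$, called \emph{batches}. The points of $Z$ are the \emph{anchors}; in cyclic order they are $z_i$, $i\in\mathbb Z_k$.

A \emph{window} is a pair $a=(N,i)$ with $N=N_a\in\{1,2,4,\dots,k/2\}$ and $i\in\mathbb Z_k$. Sums over $N$ always run over these powers of two. Define
\[
I_a=[z_i,z_{i+N}),\qquad \partial_a=\delta_{z_i}-\delta_{z_{i-N}},\qquad
\ell_a(x)=\frac kN\one[x\in I_a]-1,
\]
and let $\ell_a(B)=|B\cap I_a|/N-1$ be the average of $\ell_a$ over $B$. A vector $u$ indexed by windows determines the signed measure
\begin{equation}\label{eq:xi}
\xi(u)=\frac1k\sum_i\delta_{z_i}+\frac1{2k}\sum_au_a\partial_a
=\frac1k\sum_i\Big(1+\frac12\sum_N(u_{N,i}-u_{N,i+N})\Big)\delta_{z_i}
\end{equation}
of total mass one. Put $\ell_{k,i}=0$. Then $\frac12(\ell_{N,i}-\ell_{N,i+N})=\ell_{N,i}-\ell_{2N,i}$, and telescoping gives the Riemann sum
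\begin{equation}\label{eq:riemann}
\xi\big((\ell_a(B))_a\big)=\frac1k\sum_i|B\cap I_{1,i}|\,\delta_{z_i}.
\end{equation}

The damping is decided by the separate batch $H$. Let $N_0=2^{48}$, so that $\sum_{N\ge N_0}4N^{-1/8}\le1$. Put $g_N=0$ for $N<N_0$, and otherwise
\[
g_N(j)=\max\big\{0,\ \min\{1,\ 2-N^{-3/4}|j-N|\}\big\}.
\]
Finally, set
\begin{gather*}
g_a(H)=g_N(|H\cap I_a|),\qquad u_a(H,B)=g_a(H)\ell_a(B),\qquad G(Z,H,B)=\xi(u(H,B)),\\
\cE=\E M\big(G(Z,H,B),G(Z,H,B')\big).
\end{gather*}
The theorem rests on two estimates for $\cE$, both proved in Section~\ref{sec:proofs}. The first uses only exchangeability.

\begin{proposition}\label{prop:close}
$|\cE-\E M(X_1,X_2)|\le C\Omega/k^2$.
\end{proposition}

\begin{proposition}\label{prop:round}
If $M$ is copositive, then $\cE\ge-C\Omega/k^2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Restriction to a subset does not increase the oscillations, so by Lemma~\ref{lem:finite} we may assume that $V$ is finite. For $r\ge12$, the two propositions give $\E M(X_1,X_2)\ge-C\Omega/r^2$ for every admissible sample, and Lemma~\ref{lem:dual} applies. For $r<12$, note that $M(x,x)+M(y,y)-2M(x,y)\le\omega_1$ and that the diagonal of $M$ is non-negative. Hence $M\ge-\omega_1/2$ and $\eps_r(M)\le\omega_1/2$. The last assertion follows by applying the bound to $M-\eps J$.
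\end{proof}

\subsection{Approximating copositive programs}

The rates carry over to optimal values. Let $\mathcal A$ be a convex set of kernels and $f$ a linear functional. Suppose that $K^*$ minimizes $f$ over the copositive kernels in $\mathcal A$, and let $f_r$ be the infimum of $f$ on $\mathcal A\cap Q_r^V$.

\begin{corollary}
Suppose that $K^+\in\mathcal A$ and $K^+-2\eta J$ is copositive for some $\eta>0$. Then, for all large $r$,
\[
0\le f_r-f(K^*)\le\eta^{-1}\big(f(K^+)-f(K^*)\big)\,\eps_r(K^*)=o(1/r).
\]
\end{corollary}
\begin{proof}
The lower bound holds because members of $Q_r^V$ are copositive~\cite[Theorem 1]{KV}. For large $r$ we have $K^+-\eta J\in Q_r^V$ and $\eps_r(K^*)<\eta$. If $\eps_r(K^*)/\eta<t\le1$, then
\[
(1-t)K^*+tK^+=(1-t)(K^*+t\eta J)+t(K^+-\eta J)+t^2\eta J
\]
lies in $\mathcal A\cap Q_r^V$.
\end{proof}

\section{Bounds for kernels of higher smoothness}\label{sec:smooth}

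Mixed differences do not detect smoothness beyond $s=2$. To use it, we replace the Riemann sum by local polynomial interpolation. In this section, constants may depend on $V$, $d$, $s$ and the smoothness constant.

\begin{theorem}\label{thm:smooth}
Let $V$ have dimension at most $d$, and let $M$ be copositive and $s$-smooth for some $s>0$. Then
\[
\eps_r(M)=O\Big(\frac{\log^{10}r}{r^2}\sum_{m=1}^rm^{-s/d}\Big).
\]
In particular, $\eps_r(M)\le r^{-1-\min\{1,s/d\}+o(1)}$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:finite} and~\ref{lem:dual}, it suffices to bound $\E M(X_1,X_2)$ from below for an admissible sample in a finite subset of $V$. Place the sample on the circle using the dyadic chain. For an arc $I$, let $\diam I$ be the diameter of the subset of $V$ it represents. Put $\Omega'=\sum_{m\le r}m^{-s/d}$. Among pairwise disjoint arcs, at most $m$ fail to lie in a cell of $\cP_m$. So any family of at most $r$ disjoint arcs satisfies
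\begin{equation}\label{eq:diam}
\textstyle\sum_I(\diam I)^s\le C\Omega'.
\end{equation}

Let $r$ be large, $K=\lceil\log^7r\rceil$, and $k=Kq$, where $q$ is the largest power of two with $5Kq\le r$. Take five batches $Z^1,Z^2,Z^3,B,B'$ of length $k$, with superscripts read modulo $3$. Split each $Z^j$ into $K$ groups of size $q$. Call an event \emph{negligible} if its probability is $O(r^{-A})$ for every $A$, uniformly in the subset and the sample.

\emph{Interpolation.} Let $\phi(x)\in\R^D$ list the monomials of degree less than $s$ at the point of $V$ represented by $x$. A group $z$, with points $z_0,\dots,z_{q-1}$ in cyclic order, defines a binary tree of arcs $I=[z_{iN},z_{(i+1)N})$, $N=1,2,4,\dots,q$. Its root is the whole circle. For $N=1$ put $E_I=\emptyset$. For $N\ge2$ choose $E_I\subseteq z\cap I$ so that $\phi(E_I)$ is a basis of maximal volume of the span of $\phi(z\cap I)$, as in~\cite{AK}.

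Call $x\in I$ \emph{regular in $I$} if $\phi(x)=\sum_{y\in E_I}\pi_y(x)\phi(y)$ with all $|\pi_y(x)|\le1$. No point is regular in a leaf. In every other arc, all points of $z\cap I$ are regular, by Cramer's rule. Put $P_z\delta_x=\sum_y\pi_y(x)\delta_y$, using the smallest arc in which $x$ is regular. If there is no such arc, put all $\pi_y(x)=0$. By Taylor's theorem,
\[
\theta_z(x):=\sup_y|M(\delta_x-P_z\delta_x,\delta_y)|
\]
is at most $C(\diam I)^s$ when the arc $I$ is used, and in that case $x$ is irregular in a child of $I$. If no arc is used, then $\theta_z(x)\le C$ and $x$ is irregular in the root.

We count irregular points by the random sampling argument of~\cite{Clarkson}. The irregular part of an arc is determined by at most $D+2$ members of $z$, and contains no other member of $z$. Fix the positions of these members in the group. If the set they determine contains more than $K\log^2r$ of the $5k$ points, then by exchangeability the other members all miss it with probability at most $e^{-c\log^2r}$. There are $r^{O(1)}$ choices of positions. So, outside a negligible event, no arc of any group contains more than $K\log^2r$ irregular points. Summing over the $O(\log r)$ levels of the tree and using~\eqref{eq:diam}, we then have
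\begin{equation}\label{eq:load}
\sum_x\theta_z(x)\le CK\Omega'\log^3r,\qquad
|\{x:\pi_y(x)\ne0\}|\le CK\log^3r\quad(y\in z),
\end{equation}
where $x$ runs over the $5k$ points.

\emph{The random measure.} Let $P_j$ be the average of $P_z$ over the groups of $Z^j$. Define
\begin{gather*}
\nu_{j,t}(B)=(\mathrm{id}-P_j)(\delta_{Z^{j+1}_t}-\delta_{B_t}),\\
G(B)=\frac1k\sum_t\delta_{B_t}+\frac1{3k}\sum_{j,t}\nu_{j,t}(B)
=\frac1{3k}\sum_{y\in Z}(1+u_y(B))\delta_y .
\end{gather*}
Here $Z=(Z^1,Z^2,Z^3)$, and $u_y(B)=K^{-1}\sum_t(\pi_y(B_t)-\pi_y(Z_t^{j+1}))$ for $y\in Z^j$.

Expand $\E M(G(B),G(B'))$ bilinearly. Exchanging $Z^{j+1}_t$ and $B'_t$ negates $\nu_{j,t}(B')$. It fixes $B$, every $\nu_{j-1,t'}(B)$, and every $\nu_{j,t'}(B)$ with $t'\ne t$. By these exchanges and their analogues for $B$, the only terms involving a $\nu$ that survive are $\E M(\nu_{j,t}(B),\nu_{j,t}(B'))$. The measures $\nu_{j,t}(B')$ have bounded total variation, so~\eqref{eq:load} gives
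\begin{equation}\label{eq:smoothclose}
|\E M(G(B),G(B'))-\E M(X_1,X_2)|\le Ck^{-2}K\Omega'\log^3r .
\end{equation}

\emph{Rounding.} The same exchanges show that the joint law of the summands of $u_y(B)$ is invariant under sign changes. By Hoeffding's inequality~\cite{Hoeffding} and~\eqref{eq:load}, outside a negligible event all $y$ satisfy
\[
|u_y(B)|\le CK^{-1}(K\log^3r)^{1/2}\log r\le C/\log r .
\]
Also $|u_y(B)|\le2k$ always. By Markov's inequality, outside a negligible event we therefore have $\E[u_y(B)^2\mid Z]\le C/\log^2r$ for all $y$.

Let $\bar u=\E[u(B)\mid Z]$ and $\Sigma=\E[(u(B)-\bar u)(u(B')-\bar u)\tr\mid Z]$. The vector $u(B)$ is an average over $x\in B$ of a function of $x$ and $Z$, so $\Sigma$ is PSD by admissibility. Moreover, $\bar u_y^2+\Sigma_{yy}\le\E[u_y(B)^2\mid Z]$. Given $Z$, let $\gamma$ be Gaussian with mean $\bar u$ and covariance $\Sigma$, and put $\mu=\frac1{3k}\sum_y(1+\gamma_y)\delta_y$. Then $\E M(\mu,\mu)=\E M(G(B),G(B'))$. Outside a negligible event $\mu\ge0$, and hence $M(\mu,\mu)\ge0$. Since $\E[M(\mu,\mu)^2]\le r^{O(1)}$, the Cauchy--Schwarz inequality gives $\E M(\mu,\mu)\ge-Cr^{-2}$. Together with~\eqref{eq:smoothclose}, this proves the theorem.
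\end{proof}

\section{Lower bounds on the error}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $w_1\ge w_2\ge\dots\ge0$ and $r\ge1$, there are a finite set $V$, a chain and a copositive matrix $M$ with $\max|M|\le w_1$ and $\omega_m\le w_m$ for all $m$, such that
\[
\eps_r(M)\ge\frac c{r^2}\sum_{m=5}^{r+4}w_m .
\]
If $w_p=0$, then $V$ can be chosen with $|V|\le p$.
\end{theorem}

Some initial terms have to be left out, since copositive matrices of size at most four lie in $Q_0^V$~\cite{Diananda}.

\begin{corollary}\label{cor:lower}
Let $r\ge1$.
\begin{enumerate}[label=\alph*.]
\item For $p\ge6$, the supremum of $\eps_r(M)$ over copositive $p\times p$ matrices with entries in $[-1,1]$ is within absolute constant factors of $\min\{1/r,\,p/r^2\}$.
\item On $[0,1]^d$ and on the sphere $S^d$ there is a copositive kernel $M$, $s$-smooth with constant $1$, such that $\eps_r(M)\ge c(s,d)\,r^{-1-\min\{1,s/d\}}$.
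\end{enumerate}
\end{corollary}
\begin{proof}
For $a$, take $w_m=\one[m<p]$, pad the matrix with zeros, and use Lemma~\ref{lem:finite} and Corollary~\ref{cor:upper}. For $b$, let $A$ be the matrix just obtained. Choose $p$ points $v_i$ at mutual distances at least $2\delta$, where $\delta=c(d)p^{-1/d}\le1$. Let $\chi\ge0$ be smooth and supported in the open unit ball, with $\chi(0)=1$. The kernel
\[
c(s,d)\,\delta^s\sum_{i,j}A_{ij}\,\chi\Big(\frac{x-v_i}\delta\Big)\chi\Big(\frac{y-v_j}\delta\Big)
\]
is copositive, has the required smoothness, and restricts to $c(s,d)\delta^sA$. Apply Lemma~\ref{lem:finite} with $p=6$ if $s\ge d$, and with $p=r+5$ otherwise.
\end{proof}

Laurent and Vargas~\cite{LV} showed that adding a zero row and column can move a matrix out of every level of the hierarchy. We make this effect quantitative, starting from two known results.

\begin{proposition}[Dickinson, D\"ur, Gijben and Hildebrand~\cite{DDGH}]\label{prop:five}
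Some copositive $5\times5$ matrix $A$ is such that $(\sum_ix_i^2)^2\sum_{i,j}A_{ij}x_i^2x_j^2$ is not a sum of squares.
\end{proposition}

For members of $Q_2^V$ this polynomial is a sum of squares, and sums of squares of fixed degree form a closed cone. Hence $\eps_2(A)>0$.

\begin{proposition}[Grigoriev~\cite{Grigoriev}, Schoenebeck~\cite{Schoenebeck}]\label{prop:xor}
There is an integer $\Delta\ge1$ such that, for every integer $D\ge1$, some system of $h=\Delta D$ linear equations modulo $2$, each in three Boolean variables, has the following properties. No assignment satisfies more than $2h/3$ equations. There is a linear functional on the real functions of degree at most $6D$ on the Boolean cube which maps $1$ to $1$, is non-negative on squares of functions of degree at most $3D$, and vanishes on $vf$ whenever $v$ is the indicator that an equation is violated and $\deg f\le6D-3$.
\end{proposition}

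Call a linear functional on polynomials \emph{positive} if it is non-negative on all $x^\beta$ and all $x^\beta\ell^2$ in its domain, where $\ell$ is affine. Put $D_j=2^{j+2}$ for $j\ge0$, $p_0=5$, and $p_j=4\Delta D_j$ for $j\ge1$. In the next two lemmas, $j$ is fixed, $D=D_j$ and $p=p_j\le4\Delta D$.

\begin{lemma}\label{lem:seed}
There are a copositive $p\times p$ matrix $A$ with entries in $[-1,1]$, a number $0<h\le p$, and a positive functional $\Lambda$ on polynomials of degree at most $D$ such that
\[
\Lambda(1)=1,\quad\Lambda(x^\beta)\le1,\quad
\Lambda((e\tr x-h)f)=0\ \ (\deg f<D),\quad\Lambda(x\tr Ax)\le-c_0p,
\]
where $c_0\in(0,1]$ is absolute.
\end{lemma}
\begin{proof}
For $j=0$, rescale the matrix of Proposition~\ref{prop:five}. Lemma~\ref{lem:dual} gives an admissible sample $X_1,\dots,X_4$ with $\E A(X_1,X_2)<0$. Put $h=1$ and $\Lambda(x_{v_1}\cdots x_{v_t})=\Prob(X_1=v_1,\dots,X_t=v_t)$.

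For $j\ge1$, take the system of Proposition~\ref{prop:xor} and form its conflict graph~\cite{FGLSS}. A vertex is an equation together with one of the four assignments of its variables that satisfy it. Two vertices are adjacent if their assignments conflict. There are $p=4h$ vertices, and the stability number is $\alpha\le2h/3$. Let $A$ be the adjacency matrix plus $I-J/\alpha$. It is copositive by the Motzkin--Straus theorem~\cite{MS}.

Define $\Lambda$ by substituting for $x_v$ the indicator of the assignment $v$ and applying the functional of Proposition~\ref{prop:xor}. After the substitution, $x^\beta$ and $1-x^\beta$ are their own squares, and $x^\beta\ell^2=(x^\beta\ell)^2$. Also $h-e\tr x$ counts the violated equations, and $x_ux_v=0$ on edges. This gives all the claims, with $\Lambda(x\tr Ax)=h-h^2/\alpha\le-p/8$.
\end{proof}

\begin{lemma}\label{lem:extend}
There are absolute constants $K,\kappa>0$ and a positive functional $\Lambda^+$ on all polynomials, strictly positive on monomials, such that:
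\begin{enumerate}[label=\alph*.]
\item $\Lambda^+((e\tr x)^{i+1})\le2Kp\,\Lambda^+((e\tr x)^i)$ for all $i\ge0$.
\item If $r\ge1$, $t=\kappa/r$, $0<z_0\le\dots\le z_r$ and $\Pi=\sum_i\binom riz_{r-i}(t\,e\tr x)^i$, then
\[
\Lambda^+(\Pi\,x\tr Ax)\le-\tfrac18c_0p\,\Lambda^+(\Pi).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $D\ge4$ and $p\le4\Delta D$, there is $K\ge1$ with
\begin{equation}\label{eq:K}
144p^2K^{3-D}\exp(D)\le c_0/2\qquad\text{for all }j.
\end{equation}
Put $\kappa=1/(8K\Delta)$. Extend $\Lambda$ by zero on monomials of degree above $D$. Let $Y$ be uniform on $\{K,2K\}^p$, and set
\[
\Lambda^+(f)=\Lambda(f)+36pK^{1-D}\,\E f(Y).
\]
Strict positivity on monomials and part $a$ are immediate. Positivity on $x^\beta\ell^2$ needs checking only for $|\beta|\in\{D-1,D\}$. For $\ell=\ell_0+\sum_{i\ge1}\ell_ix_i$,
\[
v^2:=\E\ell(Y)^2=\Big(\ell_0+\tfrac32K\sum_{i\ge1}\ell_i\Big)^2+\tfrac14K^2\sum_{i\ge1}\ell_i^2 .
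\]
Thus $\sum_{i\ge1}|\ell_i|\le2\sqrt p\,v/K$ and $|\ell_0|\le4\sqrt p\,v$. It follows that $|\Lambda(x^\beta\ell^2)|\le36pv^2$, whereas $\E[Y^\beta\ell(Y)^2]\ge K^{D-1}v^2$. So $\Lambda^+$ is positive.

For $b$, let $b_i=\binom riz_{r-i}(th)^i$, with $b_i=0$ for $i>r$, and let $b=b_0+\dots+b_{D-2}\ge z_r$. Since $\kappa h\le D/2$, we have $b_D\le b_{D-1}\le b_{D-2}$. Therefore
\[
\Lambda(\Pi)\le3b,\qquad\Lambda(\Pi\,x\tr Ax)=b\,\Lambda(x\tr Ax)\le-c_0pb .
\]
Moreover, $\Pi(Y)\le z_r\exp(2Kp\kappa)\le b\exp(D)$ and $Y\tr AY\le4K^2p^2$. By~\eqref{eq:K}, $\Lambda^+(\Pi)\le4b$ and $\Lambda^+(\Pi\,x\tr Ax)\le-c_0pb/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $A_j,\Lambda_j^+$ for the objects constructed above. Put $q_{-1}=1$, $q_j=1+p_0+\dots+p_j$ and $\tau_j=w_{q_j-1}/4$. Let $j^*$ be the least index with $q_{j^*}\ge r+5$, so that $q_{j^*}\le Cr$. Define the copositive matrix
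\[
M=(0)\oplus\tau_0A_0\oplus\dots\oplus\tau_{j^*}A_{j^*},
\]
omitting the blocks with $\tau_j=0$. If $w_p=0$, its size is at most $p$.

For $q_{j-1}\le m<q_j$, let $\cP_m$ split the blocks numbered below $j$ into singletons and put all other indices in one cell. Then $\omega_m\le4\tau_j\le w_m$. Since $p_{j+1}\le Cp_j$,
\begin{equation}\label{eq:weights}
\sum_{m=5}^{r+4}w_m\le\sum_{j\le j^*}p_{j+1}w_{q_j-1}\le C\sum_{j\le j^*}\tau_jp_j .
\end{equation}

Let $x$ consist of one vector of variables $x^{(j)}$ for each block, and let $\Theta$ be the tensor product of the $\Lambda_j^+$. It is positive. Indeed, write an affine $\ell$ as a sum of affine functions of single blocks. Then $\Theta(x^\beta\ell^2)/\Theta(x^\beta)$ is the square of the sum of their means plus the sum of their variances, taken with respect to the normalized functionals. Each variance is non-negative because $\Lambda_j^+$ is positive.

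Suppose that $M+\eps J\in Q_r^V$. Then $(e\tr y)^ry\tr(M+\eps J)y$ is a non-negative combination of monomials and of monomials times squares of linear forms~\cite[Proposition 1]{KV}. Substitute $y=(1,tx)$ with $t=\kappa/r$, write $R=1+t\,e\tr x$, and apply $\Theta$:
\[
0\le t^2\sum_j\tau_j\,\Theta\big(R^r\,(x^{(j)})\tr A_jx^{(j)}\big)+\eps\,\Theta(R^{r+2}).
\]
Applying to $R^r$ the functionals of all blocks except the $j$-th gives a polynomial $\Pi$ as in Lemma~\ref{lem:extend}$b$. So the first term is at most $-\frac18c_0t^2\,\Theta(R^r)\sum_j\tau_jp_j$. Lemma~\ref{lem:extend}$a$ gives
\[
\Theta(R^{r+2})\le(1+2Ktq_{j^*})^2\,\Theta(R^r)\le C\,\Theta(R^r).
\]
Hence $\eps\ge cr^{-2}\sum_j\tau_jp_j$, and~\eqref{eq:weights} completes the proof.
\end{proof}

\section{Connection to the existing convergence results}\label{sec:connections}

The rate $O(1/r)$ in~\cite{KV} comes from the Powers--Reznick bound~\cite{PR} in P\'olya's theorem; for matrices, see also Bomze and de Klerk~\cite{BdK}. This rate cannot be improved for $\cC_r^V$. Take $M(x,y)=x\tr y$ on a unit sphere, let $r$ be even, and split $r+2$ points equally between $x$ and $-x$. At this tuple $\sigma(\stack^r(M))=-1/(r+1)$. The gain in Corollary~\ref{cor:upper} is therefore due to the semidefinite constraints.

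Faster rates are known for hierarchies which allow squares of high degree. The theorem of Fang and Fawzi~\cite{FF} gives the error $O(p^2/r^2)$ for Parrilo's cones of $p\times p$ matrices when $r\ge Cp$. Taveira Blomenhofer et al.~\cite{Optimal} obtained the optimal order $r^{-4}$ for sum-of-squares representations in a fixed number of variables, under a constraint qualification. These results do not apply to $Q_r^V$, whose certificates contain squares of linear forms only, and Corollary~\ref{cor:lower} shows that $Q_r^V$ cannot attain the order $r^{-4}$. In the other direction, Parrilo's cones contain $Q_r^V$, so Corollary~\ref{cor:upper} replaces $p^2$ by $p$ in the first of these bounds.

The theorem of Baek and Vargas~\cite{BaekVargas} gives exact certificates for a particular family of matrices. Corollary~\ref{cor:lower} describes the error over the whole cone, where exactness fails.

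Our results have two limitations. The constant in Theorem~\ref{thm:main} is far too large to give numerical information at the levels computed in~\cite{KV}. Also, we have not decided whether a logarithmic factor is needed in Theorem~\ref{thm:smooth}, or in the case $s=d$ of Corollary~\ref{cor:upper}.

\section{Proofs of Propositions~\ref{prop:close} and~\ref{prop:round}}\label{sec:proofs}

We return to the notation of Section~\ref{sec:main}.

\begin{proof}[Proof of Proposition~\ref{prop:close}]
Write $W=(Z,H)$ and $W'=(Z',H')$. The weights of $G(W,B)$ sum to one and depend only on the cyclic order in which the members of the three batches occur. Condition on the unordered set of these $3k$ points and on the rest of the sample. The assignment of the points to positions in the batches is uniformly random, so its law is invariant under cyclic shifts of the points. Hence the conditional mean of $G(W,B)$ is the uniform measure on the $3k$ points. The same holds for $G(W',B')$, and therefore
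\[
\E M(G(W,B),G(W',B'))=\E M(X_1,X_2).
\]
By~\eqref{eq:swap},
\begin{equation}\label{eq:diff}
\cE-\E M(X_1,X_2)=\frac12\sum_{t=1}^{2k}\E M(\nu_t,\nu_t'),
\end{equation}
where $\nu_t=G(W,B)-G(W^{(t)},B)$ and $\nu'_t=G(W^{[t-1]},B')-G(W^{[t]},B')$.

Let $Y=\{y_i:i\in\mathbb Z_{6k}\}$ be the points of the six batches in cyclic order. For a signed measure $\nu$ on $Y$ of total mass zero, put
\[
\|\nu\|=\min\Big\{\sum_i|\varphi_i|:\ \nu=\sum_i\varphi_i(\delta_{y_{i+1}}-\delta_{y_i})\Big\}.
\]
Condition on $Y$ and average over its $6k$ cyclic shifts, which shift $\nu_t$ and $\nu'_t$ simultaneously. By Lemma~\ref{lem:circle},
\[
|\E M(\nu_t,\nu'_t)|\le\frac{4\Omega}{6k}\,\E\big[\|\nu_t\|\,\|\nu'_t\|\big]\le\frac{4\Omega}{6k}\,\E\|\nu_t\|^2,
\]
because $\|\nu_t\|$ and $\|\nu'_t\|$ have the same law. In view of~\eqref{eq:diff}, it remains to prove $\E\|\nu_t\|^2\le C/k^2$.

By~\eqref{eq:riemann}, $kG(W,B)=\sum_{x\in B}\delta_x+\sum_aT_a$, where for $a=(N,i)$
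\[
T_a=-\tfrac12(1-g_a(H))\,\ell_a(B)\,\partial_a+\one[N=1]\sum_{x\in B\cap I_a}(\delta_{z_i}-\delta_x).
\]
The term $T_a$ depends only on the points in $\tilde I_a=[z_{i-N},z_i]\cup[z_i,z_{i+N}]$. Let $n_a=|Y\cap\tilde I_a|$. Both $|\ell_a(B)|$ and $\|\partial_a\|$ are at most $n_a$, and $g_a=0$ when $N=1$. Hence
\[
\|T_a\|\le b_a:=2n_a^2\,\one[g_a(H)\ne1].
\]
Put $\Phi_W(y)=\sum_{a:\,y\in\tilde I_a}b_a$. A window for which $\tilde I_a$ contains neither $W_t$ nor $W'_t$ occurs for both $W$ and $W^{(t)}$, with the same term $T_a$. Therefore
\[
k\|\nu_t\|\le\sum_{y\in\{W_t,W'_t\}}\big(\Phi_W(y)+\Phi_{W^{(t)}}(y)\big).
\]
By exchangeability, it suffices to show that $\E\Phi_W(y)^2\le C$ when $y$ is a given entry of one of the batches.

A point lies in $\tilde I_a$ for at most $3N$ windows of size $N$. So the Cauchy--Schwarz inequality gives $\Phi_W(y)^2\le6\sum_{a:\,y\in\tilde I_a}N_a^2b_a^2$. The function $\Phi_W$ does not depend on the order within a batch. Consequently
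\begin{equation}\label{eq:Phi}
\E\Phi_W(y)^2\le\frac1k\,\E\sum_{y'\in Y}\Phi_W(y')^2
\le24\sum_NN^2\,\E\big[n_{a(N)}^5\one[g_{a(N)}(H)\ne1]\big],
\end{equation}
where $a(N)=(N,i)$ and $z_i$ is the first entry of the batch $Z$.

Walking around the circle from this entry, we meet the other points in uniformly random order. We apply Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} twice. First, at least one twelfth of the other points are anchors. For $j\ge24N$, the first $j$ points in either direction thus contain fewer than $N$ anchors with probability at most $\exp(-cj)$. This gives $\E n_{a(N)}^{10}\le CN^{10}$.

Second, let $N\ge N_0$ and $j=\lfloor N^{3/4}\rfloor$. If $g_{a(N)}(H)\ne1$, then the first $2N+j$ points of $Z\cup H$ contain fewer than $N$ anchors, or the first $2N-j$ contain at least $N$. In either case the count differs from its mean by at least $j/2$. This has probability at most $2\exp(-c\sqrt N)$. By the Cauchy--Schwarz inequality, the sum in~\eqref{eq:Phi} is bounded by an absolute constant.
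\end{proof}

The next lemma explains why the damping uses a separate batch. Once $H$ is averaged out, the second moments of the coefficients are small for \emph{every} value of the remaining sample points.

\begin{lemma}\label{lem:cutoff}
Let $X$ be an entry of $B$ and $X'$ an entry of $B'$. Conditionally on all sample points other than $H,X,X'$,
\[
\E\big[g_a(H)^2\ell_a(X)\ell_a(X')\big]\le4N_a^{-1/2}.
\]
\end{lemma}
\begin{proof}
We may assume $N=N_a\ge N_0$. Write $g=g_N$, $T=N^{3/4}$ and $\theta=N/k\le1/2$. Condition further on the number $j$ of the $k+2$ points $H,X,X'$ which lie in $I_a$, and put $j'=k+2-j$. By exchangeability, the expectation equals
\[
\frac{j(j-1)(1-\theta)^2g(j-2)^2-2jj'\theta(1-\theta)g(j-1)^2+j'(j'-1)\theta^2g(j)^2}{(k+2)(k+1)\theta^2}.
\]
The denominator is at least $N^2$. Put $\alpha=j(1-\theta)$ and $\beta=j'\theta$. The function $g$ is concave on its support, so $g(j-1)^2\ge g(j-2)g(j)$. Hence the numerator is at most $(\alpha g(j-2)-\beta g(j))^2$, which vanishes unless $j\le2N$.

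Now $|\alpha-\beta|\le|j-N|+1$ and $|j-N|\,g(j)\le T$. Since $g$ is $1/T$-Lipschitz, for $j\le2N$ we get
\[
|\alpha g(j-2)-\beta g(j)|\le|\alpha-\beta|\,g(j)+2\alpha/T\le T+1+4N/T\le2T .
\]
So the expectation is at most $4T^2/N^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
All windows in this proof are those of $Z$. Let $\cF$ be generated by $Z,H',Z'$, and put
\[
\bar u=\E[u(H,B)\mid\cF],\quad
\Sigma=\E\big[(u(H,B)-\bar u)(u(H,B')-\bar u)\tr\mid\cF\big],\quad
\Gamma=\E[\Sigma\mid Z].
\]
The matrix $\Sigma$ is symmetric by exchangeability. For a fixed vector $v$ and entries $X$ of $B$ and $X'$ of $B'$, we have $v\tr\Sigma v=\E[h(X)h(X')\mid\cF]$, where $h(x)=\sum_av_a(g_a(H)\ell_a(x)-\bar u_a)$. Admissibility, applied to $h$ times the indicator of an event in $\cF$, shows that $\Sigma$ is PSD. Hence so is $\Gamma$.

By Lemma~\ref{lem:cutoff}, $\bar u_a^2+\Sigma_{aa}\le4N_a^{-1/2}$. Therefore
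\begin{equation}\label{eq:small}
|\bar u_a|\le2N_a^{-1/4},\qquad\Gamma_{aa}\le4N_a^{-1/2},
\end{equation}
and both vanish for $N_a<N_0$. The measures $\partial_a$ depend only on $Z$, so
\begin{equation}\label{eq:expand}
\cE=\E M(\xi(\bar u),\xi(\bar u))+\frac1{4k^2}\,\E\sum_{a,b}\Gamma_{ab}M(\partial_a,\partial_b).
\end{equation}

\emph{Step 1: a bound on the rows of $\Gamma$.} Fix $v$, and put $F=v\tr u$, $W=(H,B)$ and $W'=(H',Z')$. Since $F(W')$ is $\cF$-measurable,
\[
\E\big[(F(H,B)-F(W'))(F(H,B')-F(W'))\mid\cF\big]=v\tr\Sigma v+(v\tr\bar u-F(W'))^2 .
\]
The Cauchy--Schwarz inequality and~\eqref{eq:ES} now give
\[
v\tr\Gamma v\le\E[(F(W)-F(W'))^2\mid Z]\le\sum_{t=1}^{2k}\E[(F(W)-F(W^{(t)}))^2\mid Z].
\]
Fix $t$ and let $\eta_a=u_a(W)-u_a(W^{(t)})$. This vanishes unless $I_a$ contains $W_t$ or $W'_t$. Each point lies in $I_a$ for exactly $N$ windows of size $N$. So
\[
(F(W)-F(W^{(t)}))^2\le4\sum_aN_a^2v_a^2\eta_a^2 .
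\]
Choose $k-1$ entries of $H$ other than $W_t$. If $\eta_a\ne0$, at most $2N$ of them lie in $I_a$, where $N=N_a$. For $j\le3$, the conditional probability given $Z$ that this happens and that $j$ further specified points lie in $I_a$ is at most $(5N/k)^j$. To see this, condition on the total number of these $k-1+j$ points in $I_a$, which must be at most $5N$.

We also have $\eta_a^2\le1$ if $W_t$ is in $B$, and $\eta_a^2\le1+|B\cap I_a|^2/N^2$ if $W_t$ is in $H$. In both cases,
\[
\E[\eta_a^2\mid Z]\le2\Big(\frac{5N}k+\frac k{N^2}\Big(\frac{5N}k\Big)^2+\frac{k^2}{N^2}\Big(\frac{5N}k\Big)^3\Big)\le\frac{CN}k .
\]
Thus $0\preceq\Gamma\preceq CD$, where $D=\operatorname{diag}(N_a^3)$. It follows that $\Gamma D^{-1}\Gamma\preceq C\Gamma$, and in particular
\begin{equation}\label{eq:rows}
\sum_b\Gamma_{ab}^2N_b^{-3}\le C\Gamma_{aa}\le C .
\end{equation}

\emph{Step 2: truncated Gaussians.} Given the sample, let $\gamma$ be a centered Gaussian vector with covariance $\Gamma$. Write $\E_\gamma$ and $\Prob_\gamma$ for integration over $\gamma$ alone. Put $t_a=N_a^{-1/8}$ and $q_a=\Prob_\gamma(|\gamma_a|>t_a)$. By~\eqref{eq:small} and Chebyshev's inequality, $q_a\le1/2$. Define
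\[
\psi_a=\frac{\max\{-t_a,\min\{t_a,\gamma_a\}\}}{1-q_a},\qquad\rho_a=\psi_a-\gamma_a .
\]
Then $|\bar u_a+\psi_a|\le4N_a^{-1/8}$, and $\bar u_a+\psi_a=0$ for $N_a<N_0$. By~\eqref{eq:xi} and the choice of $N_0$, the measure $\mu=\xi(\bar u+\psi)$ is non-negative.

The variable $\psi_a$ is odd in $\gamma_a$, and Gaussian integration by parts gives $\E_\gamma\psi_a\gamma_a=\Gamma_{aa}$. So the Hermite expansion of $\rho_a$ has no terms of degree zero or one. Therefore
\[
\E_\gamma\psi_a\psi_b=\Gamma_{ab}+\E_\gamma\rho_a\rho_b,\qquad
|\E_\gamma\rho_a\rho_b|\le\frac{\Gamma_{ab}^2}{\Gamma_{aa}\Gamma_{bb}}\|\rho_a\|_2\|\rho_b\|_2 .
\]
Indices with $\Gamma_{aa}=0$ have $\rho_a=0$ and can be ignored.

Let $s_a=\Gamma_{aa}^{1/2}$. Then $\|\rho_a\|_2\le2q_as_a+2\|\gamma_a\one[|\gamma_a|>t_a]\|_2\le Cs_aq_a^{1/4}$. Markov's inequality gives $q_a\le C(s_a/t_a)^{104}$, and $s_a/t_a\le2N_a^{-1/8}$ by~\eqref{eq:small}. Hence
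\[
\|\rho_a\|_2\le Cs_a^2t_a^{-1}(s_a/t_a)^{25}\le C\Gamma_{aa}N_a^{-3},
\]
and so
\begin{equation}\label{eq:rho}
|\E_\gamma\rho_a\rho_b|\le C\Gamma_{ab}^2N_a^{-3}N_b^{-3}.
\end{equation}

\emph{Step 3: conclusion.} Copositivity and~\eqref{eq:expand} give
\[
0\le\E M(\mu,\mu)=\cE+\frac1{4k^2}\,\E\sum_{a,b}(\E_\gamma\rho_a\rho_b)\,M(\partial_a,\partial_b).
\]
For $a=(N,i)$ put $\lambda_a=\lambda(z_{i-N},z_i)$. By Lemma~\ref{lem:circle}, $|M(\partial_a,\partial_b)|\le\lambda_a+\lambda_b$. Applying the same lemma to each residue class of $i$ modulo $N$ gives $\sum_i\lambda_{N,i}\le2N\Omega$. By~\eqref{eq:rho} and~\eqref{eq:rows}, the double sum above is at most
\[
C\sum_a\lambda_aN_a^{-3}\sum_b\Gamma_{ab}^2N_b^{-3}\le C\sum_NN^{-2}\,\Omega\le C\Omega .
\]
Thus $\cE\ge-C\Omega/k^2$.
\end{proof}

\end{document}
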